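# A Sharp Limit on Covariance Recalibration in Kalman Filters with Quadratic Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear Kalman filters (KFs) often report covariances that are too small. Jiang, Shi and Moura proposed recalibrating the covariance after each state update. They proved that the new report is unbiased for one step if the moment approximations are unbiased and independent. We determine how far any correction of this kind can go over $N$ steps.

We consider linear Gaussian dynamics in a fixed dimension $n\ge2$, with quadratic measurements in Gaussian noise. We allow every filter that carries only a mean and a covariance and treats linear measurements as the KF does. The *loss* of such a filter is its worst mean-squared-error ratio to the best affine estimator on systems in which only the first measurement is nonlinear.

There is a sharp threshold at loss $\frac14\ln N$. If the loss is smaller by a constant factor, then on some time-varying system with precise sensors the normalized estimation error squared exceeds $\exp(\exp(N^c))$, for some $c>0$, with probability tending to one. This includes recalibration with the exact posterior covariance of the Gaussian prediction. Conversely, an explicit covariance inflation with loss $(\frac14+o(1))\ln N$ keeps this error below $(2+o(1))\ln N$ on every system in the class, with probability tending to one. For measurement polynomials of degree $d$ that may be chosen from past data, the threshold is $(2\ln N)^{d-1}/(4\,d!)$.

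## 1 Introduction

The Kalman filter (KF) summarizes all past measurements by a mean and a covariance. For linear Gaussian systems, this summary is exact. The extended KF (EKF), its second-order version (EKF2), and the unscented and cubature KFs (UKF and CKF) keep the same summary for nonlinear systems. Their reported covariance can then be far smaller than their actual error. This overconfidence is well documented in mapping [1] and for precise nonlinear sensors [2].

Jiang, Shi and Moura [3] attribute the problem to using the same approximate moments both to choose the gain and to assess it. Their framework evaluates the moments again at the updated state ("recalibrate") and withdraws the update if the covariance trace has grown ("back out"). It coincides with the KF for linear measurements. Their Theorem 2 shows that the recalibrated covariance is unbiased, provided the predicted covariance is correct on average and the two evaluations are unbiased and independent. They seek a general way to prevent overconfidence while improving accuracy, and contrast it with covariance inflation, which needs tuning.

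Later work adds an adjustable covariance compensation [4] and averages the moments over several centers, called probe sets [5]. For quadratic measurements and an exact Gaussian prediction, the probe update gives a conservative report [5, Proposition 3]. These guarantees concern one update, as do the error bounds for Gaussian moment matching in [6, 7]. The difficulty in iterating them is pointed out in [4]: the mean and variance of $X$ do not determine the variance of $X^2$.

Results over many steps typically require small errors and bounded filter covariances [8], linear measurements [9], or nearly linear models [10]. Known counterexamples, such as [1, 11], concern particular algorithms. To our knowledge, it has remained open whether a better recalibration could remove overconfidence at a bounded cost in accuracy.

We show that it cannot, and we find the exact cost. The paper makes three contributions.

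- **A lower bound for all update rules.** Consider any mean–covariance filter that agrees with the KF on linear measurements. If it avoids extreme overconfidence for $N$ steps on all systems with linear Gaussian dynamics and quadratic measurements, then its mean-squared error is at least $(\frac14-o(1))\ln N$ times that of the best affine estimator on some system with a single nonlinear measurement. Two states suffice.
- **A matching filter.** An explicit inflation rule attains the constant $\frac14$. Its guarantee needs no observability, stability or small-noise assumption. Both bounds extend to polynomial measurements of any fixed degree, if these may be chosen from past data.
- **An analysis of the published filters.** In the small-error limit of our example, recalibration has no effect and back out is never triggered. The recalibrated EKF2 becomes arbitrarily overconfident with probability about $5\%$ in each episode.

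Multiplicative inflation [12] and the underweighting of nonlinear measurements [13] are established techniques. Our filter also uses the Hermite expansion of the measurement function, as in [14], and an ellipsoidal bound on the nonlinear remainder, as in set-membership filtering [15]. Its accuracy bound is an instance of the Kantorovich inequality [16].

Section 2 defines the class of filters and proves the two bounds. Section 3 derives the threshold and evaluates the published filters. Section 4 concludes.

## 2 Method

### 2.1 General formulation

Consider the system

$$x_k=F_kx_{k-1}+w_{k-1},\qquad z_k=h_k(x_k)+v_k,\qquad x_k\in\mathbb R^n. \tag{1}$$

The initial state $x_0\sim\mathcal N(\hat x_{0|0},P_{0|0})$ and the noises $w_k\sim\mathcal N(0,Q_k)$ and $v_k\sim\mathcal N(0,R_k)$ are independent. The matrices $P_{0|0}$, $R_k$ and $F_kF_k^T+Q_{k-1}$ are positive definite. Each component of $h_k$ is a polynomial of degree at most $d$.

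The model is fixed in advance unless we call the system *adaptive*. In an adaptive system, the times at which $h_k$ is not affine are still fixed, but at those times $h_k$ may depend on $z_{1:k-1}$.

All filters use the standard prediction

$$\hat x_{k|k-1}=F_k\hat x_{k-1|k-1},\qquad P_{k|k-1}=F_kP_{k-1|k-1}F_k^T+Q_{k-1}.$$

They differ only in the update.

**Definition 1.** An *update rule* is a measurable map

$$(\hat x_{k|k-1},P_{k|k-1},h_k,R_k,z_k)\longmapsto(\hat x_{k|k},P_{k|k}),\qquad P_{k|k}\succ0,$$

that equals the KF update whenever $h_k$ is affine. The same map is used at every step. It may depend on $n$, $d$ and the horizon $N$.

A rule may recalibrate, iterate, inflate or back out, with unlimited computation. We measure its overconfidence by the normalized estimation error squared (NEES),

$$V_k=e_k^TP_{k|k}^{-1}e_k,\qquad e_k=x_k-\hat x_{k|k}.$$

The ANEES metric of [3] is the average of $V_k/n$. A filter can keep $V_k$ small by ignoring all nonlinear measurements, so we also need a measure of accuracy.

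**Definition 2.** A *test system* is a system (1) in which $h_k$ is affine for all $k\ge2$. Let $P_k^{\rm lin}$ be the error covariance of the best affine estimator of $x_k$ from $z_{1:k}$. For given $n$ and $d$, the *loss* of a rule is the smallest $\mu\in[1,\infty]$ such that

$$\mathbb E[e_ke_k^T]\preceq\mu P_k^{\rm lin}$$

for every test system and every $k$.

The loss asks for accuracy only when the prediction at the nonlinear update is exactly Gaussian. It places no direct condition on the reported covariance.

The conventional update with exact Gaussian moments has loss one, because it is the best affine estimator on a test system. Two idealized recalibrations also have loss one:

- Keep that state update and report its exact conditional mean-squared error given the measurement.
- Report the exact posterior mean and covariance under the Gaussian prediction.

In both cases, given $z_1$, the later KF steps minimize the conditional mean-squared error over a class of estimators that contains the best affine one.

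### 2.2 Recalibration and its limit

Our example has two states, written $(x,y)$ with the time index suppressed. It uses the four steps in Table 1. Each occurrence of $w,w',v,v'$ is a new standard normal variable. The parameters $\varepsilon,\sigma,M$ are positive, and each mask step has its own sign $s\in\{-1,1\}$.

**Table 1.** The steps of the example.

| Step | State transition | Measurement |
|---|---|---|
| Reset | $(x,y)\leftarrow(\varepsilon w,\varepsilon w')$ | $y+\sigma v$ |
| Mask | $(x,y)\leftarrow(Mw,\ sx+Mw)$ | $x+\sigma v$ |
| Square | $(x,y)\leftarrow(w,y)$ | $z=x+y^2+\sigma v$ |
| Reveal | $(x,y)\leftarrow(x,y)$ | $z'=y+\sigma v'$ |

A *round* consists of the mask, square and reveal steps, in that order. An *episode* is a reset followed by $L$ rounds. The system repeats episodes.

At the end of a round the state is easy to estimate: $(z-z'^2,z')$ recovers it with an error that vanishes with $\sigma$. However, a mean–covariance filter must compress $z$ before it sees $z'$.

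**Theorem 1.** *Let $n\ge2$ and $d=2$. For every $\eta>0$ there are constants $c,C>0$, depending only on $\eta$, with the following property. Let $\mu\ge1$, $T\ge16$ and $N\ge1$. For every update rule with loss at most $\mu$, there is a system on which*

$$\Pr\Big(\max_{k\le N}V_k\le T\Big)\le\exp\Big(-c\,e^{-(4+\eta)\mu}\Big\lfloor\frac{N}{C\ln\ln T}\Big\rfloor\Big). \tag{2}$$

*For $n=2$, the system is that of Table 1. Its parameters $L,M,\varepsilon,\sigma$ depend only on $\eta,\mu,T$, and only its signs depend on the rule.*

**Proof.** It suffices to treat $n=2$. Any further coordinates can be redrawn independently at every step and never measured. The prediction then erases whatever the rule has stored in them.

We first let the signs be independent and uniform, and fix them at the end.

*Constants.* Choose $t_0>1$ with $4t_0^2<4+\eta$, and define

$$1-4\theta=t_0^{-1/4},\qquad t_{j+1}=t_j^{5/4},\qquad\lambda=4\mu+1,\qquad U=\sqrt{2\lambda}.$$

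Raising $\mu$ to a constant that depends only on $\eta$ changes only $c$. We may therefore assume

$$(\theta U)^{-2}\le1-t_0^{-1/2}. \tag{3}$$

In particular, $\theta U\ge1$. The function $\psi(u)=(u^2-1)/\sqrt2$ then satisfies

$$\psi(u)\ge(1-\theta)\sqrt\lambda\,u^2/U\qquad\text{for }|u|\ge U. \tag{4}$$

Let $L$ be the least positive integer with $t_L>\sqrt T$. An episode has $3L+1\le C\ln\ln T$ steps.

We also use a truncation level $B$. In this proof, $o(1)$ denotes a quantity that can be made arbitrarily small by choosing first $B$ large, then $M$ large, then $\varepsilon$ small, and finally $\sigma$ small. These choices depend only on $\eta,\mu,T$.

*Levels.* After the reset or after a round, let $\hat x$ and $P_x$ be the estimate and reported variance of the coordinate $x$. Put

$$u=(x-\hat x)/\sqrt{P_x}.$$

By the Cauchy–Schwarz inequality, the NEES is at least $u^2$.

Set $\underline P_0=\varepsilon^2$ and $\underline P_{j+1}=\underline P_j^2/T$. After $j$ rounds, we say that the filter is *at level $j$* if

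$$Ut_j\le|u|\le\sqrt T,\qquad\underline P_j\le P_x\le\varepsilon^2,\qquad|x|\le B. \tag{5}$$

Condition on any history at level $j<L$, and write $t=t_j$. We claim that the next round ends at level $j+1$, or with $|u|>\sqrt T$, with probability at least $\pi(t)-o(1)$, where

$$\pi(t)=\max\Big\{\tfrac12(1-t^{-1/2}),\ 1-t^{-1/2}-(\theta t)^{-2}\Big\}. \tag{6}$$

*The mask step.* This step is linear. Let $k_0=M^2/(M^2+\sigma^2)$. The KF estimate and variance of $y$ are

$$\hat y=s\hat x+k_0(Mw+\sigma v),\qquad p=P_x+k_0\sigma^2.$$

The error $y-\hat y$ equals $s\sqrt{P_x}\,u$ plus a $\mathcal N(0,k_0\sigma^2)$ variable that is independent of the mask measurement. Since $P_x\ge\underline P_L$ and $\sigma$ is chosen last,

$$g:=(y-\hat y)/\sqrt p=su+o(1)\quad\text{with probability }1-o(1). \tag{7}$$

We have $|\hat x|\le B+1$. Hence the law of $(s,\hat y)$ is within total variation distance $O(B/M)=o(1)$ of the law under which $s$ is uniform and $\hat y\sim\mathcal N(0,k_0M^2)$ is independent of $s$. The variance $p$ does not depend on $s$. Also, $|\hat y|\le M^2$ with probability $1-o(1)$.

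*The square and reveal steps.* At the square step, the rule receives the mean $(0,\hat y)$, the covariance $\operatorname{diag}(1,p)$ and the measurement $z$. The reveal step is a KF update. The resulting estimate of $x$ is therefore affine in $z'$, and its reported variance does not depend on $z'$.

Put $\omega=\sqrt2\,p$ and $g'=(z'-\hat y)/\sqrt p=g+\sigma v'/\sqrt p$. There are measurable functions $a,b,\rho$ of $(\hat y,p,z)$ such that the round ends with

$$\hat x^+=z-\hat y^2-p-2\hat y(z'-\hat y)-\omega(a+bg'),\qquad P_x^+=\omega^2\rho. \tag{8}$$

Since $y^2=\hat y^2+p+2\hat y\sqrt p\,g+\omega\psi(g)$, the new error is exactly

$$x-\hat x^+=-\omega\big(\psi(g)-a-bg'\big)+\sigma(2\hat yv'-v). \tag{9}$$

Let $\nu$ be the law $\mathcal N(\hat y^2,1+\sigma^2)$ restricted to $|z-\hat y^2|\le B$, without renormalization. Its mass is $1-o(1)$. Lemma A.1 in Appendix A shows that, for $|\hat y|\le M^2$, the loss bound implies

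$$\int(a^2+b^2)\,d\nu\le\lambda,\qquad\nu(\rho\ge r)\le\lambda/r\quad\text{for all }r>0. \tag{10}$$

The lemma also shows that, given $(s,\hat y,g)$ with $|g|\le B$, the law of $z$ dominates $(1-o(1))\nu$.

Consider the event $\mathcal G$ on which all of the following hold:

1. $\rho<\lambda t$.
2. $|a|\le\theta\sqrt\lambda\,Ut$.
3. Either $sbu\le0$ or $|b|\le\theta\sqrt\lambda\,t$.

By (10) and (3), the set on which condition 1 or 2 fails has $\nu$-measure at most

$$t^{-1}+(\theta Ut)^{-2}\le t^{-1/2}.$$

For each $(\hat y,z)$, at least one sign satisfies condition 3. Both signs do so outside a set of $\nu$-measure at most $(\theta t)^{-2}$. The approximate independence of $s$ and $\hat y$ now gives $\Pr(\mathcal G)\ge\pi(t)-o(1)$.

By (10), requiring $|b|\le B$ as well costs only $o(1)$. Discard a further event of probability $o(1)$, so that the small terms in (7) and (9) contribute at most one to $|x-\hat x^+|/\omega$. On what remains of $\mathcal G$, each of $a$, $sbu$ and $1$ is at most $\theta\sqrt\lambda\,u^2/U$. Thus (4) yields

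$$\frac{|x-\hat x^+|}{\omega}\ge\psi(u)-a-sbu-1\ge(1-4\theta)\frac{\sqrt\lambda\,u^2}{U}\ge\sqrt\lambda\,Ut^{7/4}. \tag{11}$$

Dividing by $\sqrt\rho<\sqrt{\lambda t}$ gives $|u^+|\ge Ut^{5/4}=Ut_{j+1}$.

It remains to check the other conditions in (5). For small $\varepsilon$,

$$P_x^+\le8\varepsilon^4\lambda t_L\le\varepsilon^2.$$

If $|u^+|\le\sqrt T$, then (11) gives $P_x^+\ge\omega^2/T\ge\underline P_{j+1}$. The new $x$ is standard normal, so $|x|\le B$ with probability $1-o(1)$. This proves the claim.

*Episodes.* After a reset, $P_x=\varepsilon^2$, and $u$ is standard normal and independent of the past. If $|u|\ge Ut_0$, then either the NEES already exceeds $T$ or the filter is at level $0$. Level $L$ is empty.

The $t_j$ grow doubly exponentially, so $\prod_{j\ge0}\pi(t_j)>0$. Choose the parameters so that the $o(1)$ terms cost at most a factor of two over $L$ rounds. Given any past, an episode then contains a NEES above $T$ with probability at least

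$$\tfrac12\Pr(|w|\ge Ut_0)\prod_{j\ge0}\pi(t_j)\ \ge\ c\,e^{-(4+\eta)\mu}. \tag{12}$$

The last inequality uses the Gaussian tail bound and $U^2t_0^2/2=(4\mu+1)t_0^2$.

Applying (12) to successive episodes proves (2) on average over the signs. Hence (2) holds for some fixed sign sequence. ∎

Each round essentially squares the normalized error. A rule can offset the squaring by reporting a larger variance, but then it gives too much weight to later linear measurements. By (10), a rule with loss $\mu$ can afford a variance factor of about $4\mu$. An initial error of more than about $\sqrt{8\mu}$ standard deviations overcomes this factor. The rule receives almost no warning, because the innovation at the square step is dominated by fresh process noise.

### 2.3 An inflated update that attains the limit

Fix a target NEES level $\tau\ge1$. Let $\Psi(u)$ be the vector of orthonormal Hermite polynomials on $\mathbb R^n$ of total degrees $2,\dots,d$, and set

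$$\Lambda=\max_{|u|^2\le\tau}\frac{|\Psi(u)|^2}{1+|u|^2}. \tag{13}$$

The leading part of $|\Psi(u)|^2$ is $\sum_{|\alpha|=d}u^{2\alpha}/\alpha!=|u|^{2d}/d!$. For fixed $n$ and $d$, it follows that

$$\Lambda=(1+o(1))\,\tau^{d-1}/d!\qquad\text{as }\tau\to\infty. \tag{14}$$

For $d=2$ we have $|\Psi(u)|^2=(|u|^4-2|u|^2+n)/2$, so $\Lambda\le\tau/2$ whenever $\tau\ge n$.

**Algorithm 1.** The inflated update, with input $(m,P,h,R,z)$.

1. If $h$ is affine, return the KF update.
2. For $X\sim\mathcal N(m,P)$, compute $\hat z=\mathbb Eh(X)$, $P_z=\operatorname{Var}h(X)$ and $P_{xz}=\operatorname{Cov}(X,h(X))$.
3. Set $S=P_z+R$, $K=P_{xz}S^{-1}$ and $P^\circ=P-KSK^T$.
4. Set $H=P_{xz}^TP^{-1}$ and $\Omega=P_z-HPH^T$. Let $\kappa$ be the largest eigenvalue of $(P^\circ)^{-1}K\Omega K^T$.
5. Set $\gamma=(1+\tau^{-1/2})\min\{1+\Lambda,\ (1+\sqrt{\kappa\Lambda})^2\}$.
6. Return $m^+=m+K(z-\hat z)$ and $P^+=\gamma P^\circ$.

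For $d=2$, steps 2 and 3 are those of EKF2. The number $\kappa\in[0,1]$ is the largest share of $P^\circ$ due to the nonlinear remainder. When $\kappa\Lambda$ is small, the inflation factor is close to $1+\tau^{-1/2}$.

**Theorem 2.** *Let $\Gamma=(1+\tau^{-1/2})(1+\Lambda)$. Algorithm 1 has loss at most $(1+\Gamma)^2/(4\Gamma)$. On every system (1) of degree at most $d$, adaptive or not,*

$$\Pr\Big(\max_{k\le N}V_k>\tau\Big)\le(2N+1)\exp\Big(-\frac\tau2+\frac32\sqrt\tau\,\big(1+n\ln(1+\sqrt\tau)\big)\Big). \tag{15}$$

**Proof.** Write $\eta=\tau^{-1/2}$. The Hermite expansion gives a matrix $G$ with $GG^T=\Omega$ and

$$h(m+P^{1/2}u)=\hat z+HP^{1/2}u+G\Psi(u). \tag{16}$$

This is a polynomial identity. It therefore holds for the actual normalized prediction error $u=P^{-1/2}(x-m)$, whatever its distribution.

*A nonlinear update.* The Joseph form reads

$$P^\circ=(I-KH)P(I-KH)^T+KRK^T+K\Omega K^T.$$

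By (16), conditionally on the past and the current state, $(P^\circ)^{-1/2}(x-m^+)$ has the law of

$$A_1u+A_2\zeta+A_3\Psi(u),\qquad\zeta\sim\mathcal N(0,I_n),$$

where $\sum_iA_iA_i^T=I$ and $\|A_3\|^2=\kappa$.

Suppose $|u|^2\le\tau$, and put $Y=|u|^2+|\zeta|^2+1$. Then $|\Psi(u)|^2\le\Lambda Y$. The squared norm of the displayed vector is at most $(1+\Lambda)Y$, because $[A_1\ A_2\ A_3]$ has norm one. By the triangle inequality, it is also at most $(1+\sqrt{\kappa\Lambda})^2Y$. In this representation, the updated NEES therefore satisfies

$$V^+\le\frac{|u|^2+|\zeta|^2+1}{1+\eta}. \tag{17}$$

*A run of linear steps.* Consider any run of predictions and affine updates. Its gains are determined by the reported covariance at its start, and the reported covariance follows the Joseph recursion. Given the history at the start, with normalized error $u$, the final normalized error has the law of $A_1u+A_2\zeta$, where $A_1A_1^T+A_2A_2^T=I$. Its squared norm is at most

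$$|u|^2+|\zeta|^2, \tag{18}$$

however long the run is.

*The tail bound.* We monitor the NEES initially, after each prediction and after each update. There are $2N+1$ such stages. Set

$$t=\frac1{2(1+\eta)},\qquad D=\mathbb Ee^{t|\zeta|^2}=(1+\sqrt\tau)^{n/2}.$$

Let $\phi_j$ be the expectation of $e^{tV}$ just after the $j$th nonlinear update, restricted to the event that no earlier stage exceeded $\tau$. For the initial stage, $\phi_0=D$. Equations (17) and (18) and Jensen's inequality give

$$\phi_{j+1}\le(eD^2\phi_j)^{1/(1+\eta)}.$$

By induction, $\phi_j\le(eD^2)^{1/\eta}$ for all $j$. By (18) and Markov's inequality, any given stage is the first to exceed $\tau$ with probability at most

$$e^{-t\tau}D\,(eD^2)^{\sqrt\tau}.$$

Since $t\tau\ge\tau/2-\sqrt\tau/2$, summing over the stages proves (15).

*The loss.* Take a test system with $h_1$ not affine, since otherwise the filter is optimal. The first gain and the factor $\gamma\in[1,\Gamma]$ are deterministic.

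By (16), $z_1$ is an affine function of $x_1$ plus a noise of covariance $R+\Omega$. This noise is uncorrelated with $x_1$ and with all later noises. The best affine estimator is therefore the KF continued from $(m^+,P^\circ)$. Our filter is the KF continued from $(m^+,\gamma P^\circ)$.

Fix $k$ and a linear functional of $x_k$. Consider the estimators obtained by propagating $m^+$ and adding a fixed linear combination of the later measurement residuals. Their errors are linear forms in $e_1$ and the later noises. After these variables are whitened, the coefficient vectors form an affine space, and the mean-squared error is the squared Euclidean norm.

Let $\ell^\circ$ be the vector of the best affine estimator. The vector $\ell$ of our filter minimizes $\ell^TW\ell$ over this space, where $W=\operatorname{diag}(\gamma I,I)$. Thus $\ell^TW\ell=\ell^TW\ell^\circ$. Since $W^2+\gamma I=(1+\gamma)W$,

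$$2\sqrt\gamma\,|W\ell|\,|\ell|\le|W\ell|^2+\gamma|\ell|^2=(1+\gamma)\ell^TW\ell^\circ\le(1+\gamma)|W\ell|\,|\ell^\circ|.$$

Hence $|\ell|^2\le\frac{(1+\gamma)^2}{4\gamma}|\ell^\circ|^2$. This factor increases with $\gamma\ge1$, which completes the proof. ∎

Theorem 2 controls the error relative to the reported covariance. It does not assert that the error itself is small after many nonlinear measurements, which would require some form of observability.

### 2.4 Relationship to the covariance-recalibrated framework

Theorem 1 does not contradict Theorem 2 of [3], which assumes that the moment evaluations are unbiased for the actual prediction error. In our example, exact Gaussian moments have this property in the first round of an episode. They lose it in the second round, because the error is no longer Gaussian. More accurate integration therefore does not help. In particular, the two idealized recalibrations of Section 2.1 satisfy (2) with $\mu=1$.

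The lower bound uses two features of the framework. Only the reported mean and covariance are carried forward, and linear measurements receive the ordinary KF update. It does not apply to filters with additional memory, such as moving-horizon or particle filters. Nor does it apply to filters that change the covariance in response to the innovations of linear measurements.

## 3 Results

### 3.1 The threshold between accuracy and overconfidence

The bounds of Section 2 meet at

$$\mu^*=\frac{(2\ln N)^{d-1}}{4\,d!},$$

which equals $\frac14\ln N$ for quadratic measurements.

**Theorem 3.** *Fix $n\ge2$, $d\ge2$ and $\delta\in(0,1)$, and let $N\to\infty$.*

*(a) There is $\delta'>0$ such that every update rule with loss at most $(1-\delta)\mu^*$ has a system on which*

$$\max_{k\le N}V_k>\exp\big(\exp(N^{\delta'})\big)$$

*with probability $1-o(1)$. The system is fixed in advance for $d=2$ and adaptive for $d\ge3$.*

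*(b) With $\tau=2\ln N+(\ln N)^{2/3}$, Algorithm 1 has loss at most $(1+o(1))\mu^*$. On every system of degree at most $d$, adaptive or not, it satisfies $\max_{k\le N}V_k\le\tau$ with probability $1-o(1)$.*

*The $o(1)$ terms are uniform over rules and systems.*

**Proof.** For (a) with $d=2$, choose $\eta,\delta'>0$ such that $(4+\eta)(1-\delta)/4\le1-3\delta'$. Apply Theorem 1 with $T=\exp(\exp(N^{\delta'}))$. The right side of (2) is at most $\exp(-c'N^{2\delta'})$ for some $c'>0$ and all large $N$. Appendix B treats $d\ge3$.

For (b), the right side of (15) is

$$\exp\Big(-\tfrac12(\ln N)^{2/3}+O\big(\sqrt{\ln N}\,\ln\ln N\big)\Big)\to0.$$

By (14), the loss bound in Theorem 2 is $(1+o(1))\tau^{d-1}/(4\,d!)=(1+o(1))\mu^*$. ∎

The level in (b) is optimal to first order. On a linear system with $F_k=0$, every rule is the KF and the $V_k$ are independent $\chi_n^2$ variables. Their maximum is $(2+o(1))\ln N$ in probability. An arbitrarily small relative change in loss around $\mu^*$ thus separates the behavior of the linear KF from doubly exponential overconfidence.

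Part (a) is a worst-case statement. The systems are time-varying, and the construction uses very small measurement noise to reach very large NEES.

### 3.2 Overconfidence of the published filters

We have not bounded the loss of the published filters over all test systems. Their behavior on the planar system of Table 1 can instead be computed directly.

For $h=x+y^2$, a center $m=(m_x,m_y)$ and covariance $P=\operatorname{diag}(1,p)$, their moment approximations have the form

$$\hat z=h(m)+\alpha p,\qquad P_{xz}=PH^T,\qquad P_z=HPH^T+\beta p^2,\qquad H=(1,2m_y). \tag{19}$$

Table 2 lists $\alpha$ and $\beta$. The compensation in [4] adjusts $\beta$. The probe averaging in [5] adds $4$ to $\beta$, since the second entry of $H$ has variance $4p$ over the probe set.

**Proposition 4.** *Run the conventional or the recalibrated framework with the moments (19) on one episode, with $L$, $M$ and the signs fixed. Let $u_j$ be the normalized error of $x$ after $j$ rounds. Let $\sigma\to0$ and then $\varepsilon\to0$. If $\beta>0$, then in probability*

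$$u_j\to f^{\circ j}(u_0),\qquad f(u)=-\frac{u^2-\alpha}{\sqrt\beta},\qquad u_0\sim\mathcal N(0,1). \tag{20}$$

*If $\alpha=\beta=0$, then $|u_1|\to\infty$ in probability. In these rounds, the probability of backing out tends to zero.*

**Proof.** Fix the values of the standard normal noises. For small $\varepsilon$, the errors and covariances below are continuous at $\sigma=0$, so we set $\sigma=0$ and argue by induction on the rounds. The mask step gives $p=P_x$ and $g=su$.

At the square step, $H=(1,2\hat y)$ and

$$K=\frac{(1,\,2\hat yp)^T}{1+4\hat y^2p+\beta p^2},\qquad1-HK=O(p^2).$$

The innovation is bounded as $\varepsilon\to0$. The recalibrated Jacobian is therefore $H^+=H+(0,O(p))$. The conventional framework corresponds to $H^+=H$.

The reported matrix $P^+$ is the covariance of

$$\xi^+=\xi-K(H^+\xi+\chi),$$

where $\xi\sim\mathcal N(0,P)$ and $\chi\sim\mathcal N(0,\beta p^2)$ are independent auxiliary variables. In $L^2$,

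$$H\xi^+=-\chi+O(p^{3/2}),\qquad\xi_y^+=\xi_y+O(p).$$

It follows that $\operatorname{tr}P^+=O(p)<\operatorname{tr}P$ and $\operatorname{tr}(P^{-1}P^+)\to1<2$. Thus neither the back out test of [3] nor that of [5] is triggered. It also follows that $\operatorname{Cov}(H\xi^+,\xi_y^+)=O(p^2)$, so the regression coefficient of $H\xi^+$ on $\xi_y^+$ is $O(p)$.

The actual error $e^+$ satisfies

$$He^+=-p(u^2-\alpha)+O(p^2),\qquad e_y^+=O(\sqrt p).$$

The reveal step determines $y$ exactly. It leaves $x$ with error $-p(u^2-\alpha)+O(p^{3/2})$ and reported variance $\beta p^2+O(p^{5/2})$. Both limits follow. ∎

The iterates in (20) diverge whenever

$$|u_0|>u_*=\tfrac12\big(\sqrt\beta+\sqrt{\beta+4\alpha}\big).$$

Given any $T$, we can therefore choose $L,\varepsilon,\sigma$ so that one episode produces a NEES above $T$ with probability at least $\Pr(|u_0|>u_*)$, up to an arbitrarily small error.

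**Table 2.** Limiting escape probabilities per episode, with or without recalibration and back out.

| Moment approximation | $\alpha$ | $\beta$ | $u_*$ | Probability |
|---|---|---|---|---|
| EKF | 0 | 0 | 0 | 100% |
| CKF | 1 | 1 | 1.618 | 10.6% |
| EKF2 | 1 | 2 | 1.932 | 5.3% |
| EKF2 with probe sets | 1 | 6 | 2.806 | 0.5% |

The effect appears after very few rounds. For EKF2, the central moments of $\chi_1^2$ show that $f(u_0)$ has second, fourth, sixth and eighth moments $1$, $15$, $755$ and $74417$. Hence

$$\mathbb E\big[f^{\circ j}(u_0)^2\big]=1,\ 7,\ 8929\qquad\text{for }j=1,2,3.$$

By Fatou's lemma, the lower limit of the mean NEES after three nonlinear measurements is at least $8929$. A correctly calibrated filter has mean NEES $2$.

## 4 Conclusion

We determined the worst-case cost of preventing overconfidence for mean–covariance filters that treat linear measurements as the KF does. With linear Gaussian dynamics, quadratic measurements and fixed dimension $n\ge2$, protection over $N$ steps costs a factor $(\frac14+o(1))\ln N$ in mean-squared error on systems with one nonlinear measurement. No recalibration avoids this cost, and an explicit inflation attains it. For degree $d\ge3$, our matching lower bound uses adaptive measurement functions. The threshold for higher-degree measurements fixed in advance remains open.

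## Appendix A Supplementary proof for Theorem 1

We keep the notation and the order of parameter choices from the proof of Theorem 1.

**Lemma A.1.** *Suppose the rule has loss at most $\mu$. Let $|\hat y|\le M^2$ and $\underline P_L\le p\le2\varepsilon^2$. Given $g$ with $|g|\le B$, the law of the square measurement dominates $(1-o(1))\nu$. Moreover, the parameters can be chosen so that (10) holds. Both statements are uniform in $\hat y$, $p$ and the rule.*

**Proof.** Given $g$, we have $z\sim\mathcal N(y^2,1+\sigma^2)$ with $y=\hat y+\sqrt p\,g$. For $|g|\le B$,

$$|y^2-\hat y^2|\le2\sqrt2\,M^2\varepsilon B+2\varepsilon^2B^2.$$

Since $\varepsilon$ is chosen after $B$ and $M$, the ratio of this density to that of $\nu$ is $1+o(1)$, uniformly on $|z-\hat y^2|\le B$. This proves the first statement.

Now fix $r>0$. Consider the test system with a constant state drawn from $\mathcal N((0,\hat y),\operatorname{diag}(1,p))$ and the three measurements

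$$z=x+y^2+\sigma v,\qquad z'=y+\sigma v',\qquad z''=x+\omega\sqrt r\,v''.$$

Here $g$ is standard normal. The rule uses the same functions $a,b,\rho$ as in (8), and (9) holds.

Setting $a=b=0$ in (8) gives an affine estimator of $x$ with mean-squared error

$$\omega^2+\sigma^2(1+4\hat y^2)=(1+o(1))\omega^2.$$

The filter's mean-squared error for $x$ is therefore at most $(\mu+o(1))\omega^2$ after both the second and the third measurement. The $o(1)$ term does not depend on $r$.

After the second measurement, (9), Minkowski's inequality and $\mathbb E\psi(g)^2=1$ give

$$\mathbb E(a+bg')^2\le(1+\sqrt\mu)^2+o(1)\le4\mu+o(1). \tag{A.1}$$

At the third measurement, the gain for $x$ is $\rho/(\rho+r)$. The noise $v''$ is independent of all earlier variables, so the resulting mean-squared error is at least

$$\omega^2r\,\mathbb E\Big(\frac\rho{\rho+r}\Big)^2\ge\frac{\omega^2r}4\Pr(\rho\ge r).$$

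Consequently,

$$\Pr(\rho\ge r)\le(4\mu+o(1))/r. \tag{A.2}$$

Restrict the expectation in (A.1) to $|g|\le B$ and apply the density comparison. The cross term between $a$ and $bg'$ then vanishes by the symmetry of $(g,v')$. We obtain

$$\mathbb E(a+bg')^2\ge(1-o(1))\int\Big(a^2\Pr(|g|\le B)+b^2\,\mathbb E\big[g^2\mathbf 1_{|g|\le B}\big]\Big)\,d\nu.$$

Both Gaussian factors tend to one as $B\to\infty$. Similarly, $\Pr(\rho\ge r)\ge(1-o(1))\,\nu(\rho\ge r)$. Since $\lambda=4\mu+1$, (A.1) and (A.2) imply (10). ∎

## Appendix B Supplementary proof for Theorem 3

We prove part (a) for $d\ge3$. As before, it suffices to take $n=2$. Put $\mu=(1-\delta)\mu^*$ and $\lambda=4\mu+1$. Let $\psi_d$ be the orthonormal Hermite polynomial of degree $d$, whose leading term is $u^d/\sqrt{d!}$.

Keep the reset step, and replace each round by the single step

$$(x,y)\leftarrow(w,x),\qquad z=x+\varepsilon\,\psi_d\Big(\frac{y-\hat x}{\sqrt{P_x}}\Big)+\sigma v.$$

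Here $\hat x$ and $P_x$ are the filter's previous estimate and variance of $x$. They are functions of past measurements, so this is an adaptive system.

Write the output of the rule as $\hat x^+=z-\varepsilon a$ and $P_x^+=\varepsilon^2\rho$. With $u$ the previous normalized error,

$$x-\hat x^+=-\varepsilon(\psi_d(u)-a)-\sigma v. \tag{B.1}$$

Let $\nu$ be $\mathcal N(0,1+\sigma^2)$ restricted to $[-B,B]$. For fixed $\hat x$ and $P_x$, use the test system with a constant state drawn from $\mathcal N((0,\hat x),\operatorname{diag}(1,P_x))$, the measurement $z$, and then the measurement $x+\varepsilon\sqrt r\,v''$. In this system $u$ is standard normal, and the affine estimator $z$ of $x$ has mean-squared error $\varepsilon^2+\sigma^2$.

Given $u$ with $|u|\le B$, the mean $\varepsilon\psi_d(u)$ of $z$ tends to zero with $\varepsilon$. The proof of Lemma A.1 therefore applies with $\omega=\varepsilon$ and $b=0$. It gives the density comparison and (10), uniformly over all $\hat x$ and $P_x>0$.

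Choose $t_0>1$ and $\delta'>0$ such that

$$t_0^2(1-\delta)^{1/(d-1)}<1-3\delta'.$$

Let $T=\exp(\exp(N^{\delta'}))$, and define $\theta$, $t_j$ and $L$ as in Theorem 1. Set $U=(d!\lambda)^{1/(2d-2)}$, so that $U^d/\sqrt{d!}=\sqrt\lambda\,U$. For large $N$, (3) holds and

$$|\psi_d(u)|\ge(1-\theta)\sqrt\lambda\,U(|u|/U)^d\ge(1-\theta)\sqrt\lambda\,u^2/U\qquad\text{for }|u|\ge U.$$

Suppose $Ut_j\le|u|\le\sqrt T$. Conditions 1 and 2 of the event $\mathcal G$ hold, together with $|\sigma v|\le\varepsilon$, with probability at least $1-t_j^{-1/2}-o(1)$. On this event, (B.1) and the calculation in (11) give $|u^+|\ge Ut_{j+1}$.

As in (12), given any past, each episode contains a NEES above $T$ with probability at least $c\Pr(|w|\ge Ut_0)$, where $c>0$ depends only on $t_0$. As $N\to\infty$,

$$U^2/2=\big((1-\delta)^{1/(d-1)}+o(1)\big)\ln N.$$

The probability per episode is thus at least $N^{-1+3\delta'}$ for large $N$. An episode has $O(N^{\delta'})$ steps. The probability that no NEES exceeds $T$ by time $N$ is therefore at most $\exp(-c'N^{2\delta'})$ for some $c'>0$. ∎
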